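# Statistical and Computational Thresholds for Varying Coefficient Models with an Unknown Link

Claude

*Autonomous unpublished manuscript*

We determine how far an unknown link must be from a constant for the coefficients of a generalized varying coefficient model to be estimated consistently. The link and the unit-length coefficient vector have known Hölder orders \(r,s\ge1\), and the errors are sub-Gaussian. The covariates lie in a ball of fixed dimension \(p\ge2\), with design density bounded above and below. The critical size of the link is \(n^{-\gamma}\) with \(\gamma=2r/(4r+1+1/s)\). Assuming the partite hypergraph planted clique conjecture, the critical exponent for polynomial-time estimators is \(2r/(4r+1+2/s)\), and a local profile estimator attains it. Under the same conjecture we find the best polynomial-time exponent for estimating the regression function. For \(r=s=1\) it is \(2/7\), whereas the minimax exponent is \(1/3\).

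## 1 Estimation Method

Let \((Y_i,X_i,U_i)\) \((i=1,\dots,n)\) be a random sample from the model
\[
Y=f(U,X)+\epsilon,\qquad f(u,x)=g\{\beta(u)^Tx\},\qquad E(\epsilon\mid U,X)=0. \tag{1}
\]
Here \(U\in[0,1]\), and \(X\) lies in the unit ball \(\mathbb B\) of \(\mathbb R^p\), with \(p\ge2\) fixed. Both \(g\) and \(\beta\) are unknown. We normalize \(\beta(u)\) to have length one and a positive first coordinate, so that
\[
\beta(u)=b\{\alpha(u)\},\qquad b(a)=(1,a^T)^T/(1+|a|^2)^{1/2}\quad(a\in\mathbb R^{p-1}).
\]

Kuruwita, Kulasekera & Gallagher (2011) estimate \(\beta(u_0)\) by fitting a single index model to the observations with \(U_i\) near \(u_0\). Their consistency theorem concerns a fixed non-constant link. It leaves open how much variation the link needs. Their method also estimates the link afresh at each \(u_0\), and one may ask what is lost by ignoring that it is the same for all \(u\).

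Let \(\nu\) be the uniform distribution on \(\mathbb B\), and let \(\mu\) be the law of \(\theta^TX\) under \(\nu\) for a unit vector \(\theta\). We measure the variation of \(g\) by its standard deviation \(\rho=\rho(g)\) under \(\mu\). When \(g\) and \(\alpha\) have Hölder orders \(r\ge1\) and \(s\ge1\), define
\[
\gamma_{\rm loc}=\frac{2r}{4r+1+2/s},\qquad \gamma_{\rm pool}=\frac{2r}{4r+1+1/s}.
\]
Under conditions C1–C4 of Section 2 we prove three statements.

1. Consistent estimation of \(\beta\), uniformly over links with \(\rho\ge n^{-\gamma}\), is possible if \(\gamma<\gamma_{\rm pool}\) and impossible if \(\gamma>\gamma_{\rm pool}\).
2. A local estimator achieves this in polynomial time if \(\gamma<\gamma_{\rm loc}\). Under the planted clique hypothesis H of Section 3, no polynomial-time estimator does so if \(\gamma>\gamma_{\rm loc}\).
3. The function \(f\) can be estimated in polynomial time with \(L_2\) error \(O(n^{-\gamma_*}\log n)\), where
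\[
\gamma_*=\min\Big\{\frac r{2r+1},\ \frac s{2s+1},\ \gamma_{\rm loc}\Big\}.
\]
Under H no larger exponent is attainable in polynomial time.

Thus sharing the link across \(u\) improves on the local threshold by a power of \(n\), but under H the improvement is not available in polynomial time. The results identify exponents and leave the two boundary cases open. The lower bounds use oscillating links and do not apply if \(g\) is known to be monotone.

Our estimator depends on two integers \(K\) and \(D\), where \(1\le D\le L=\lceil K^{1/s}\rceil\). Divide \([0,1]\) into \(L\) equal *cells*, and group these into *windows* of between \(D\) and \(2D-1\) consecutive cells. Let \(A\) be the constant of Section 2. A *candidate* on a window \(I\) is a function \(a:I\to\mathbb R^{p-1}\) that, on each cell, has the form
\[
a(u)=\sum_{0\le j<s}c_j(u-u')^j,\qquad c_j\in(K^{-1}\mathbb Z\cap[-A,A])^{p-1},
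\]
where \(u'\) is the left endpoint of the cell. The constant terms on adjacent cells must differ by at most \(3A/L\) in each coordinate. Each window has \(K^{O(D)}\) candidates.

Next divide the range of the index \(t=\cos\varphi\) into *bins*. Put \(\pi_0=L(\log n)^2/n\). Starting from \(\varphi=0\), close a bin as soon as its width in \(\varphi\) is at least \(1/K\) and its \(\mu\)-mass is at least \(\pi_0\). Attach any remainder at \(\varphi=\pi/2\) to the last bin, and reflect the partition about \(\pi/2\).

For a candidate \(a\), let \(t_i(a)=b\{a(U_i)\}^TX_i\). Let \(\hat g_{-i}(a)\) be the average of those \(Y_j\), \(j\ne i\), for which \(U_j\in I\) and \(t_j(a)\) is in the same bin as \(t_i(a)\). On each window, \(\hat\alpha\) is the candidate minimizing
\[
Q(a)=\sum_{i:\,U_i\in I}Y_i\{Y_i-\hat g_{-i}(a)\}, \tag{2}
\]
where \(Q(a)=\infty\) if some bin has fewer than two observations. We set \(\hat\beta=b(\hat\alpha)\).

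For \(D=1\) this is a leave-one-out, local polynomial variant of the two-kernel method of Kuruwita et al. (2011), which builds on Ichimura (1993). For \(D=L\) it fits a single link to all the data.

The exponents have a short explanation. A link of size \(\rho\) can oscillate \(K\approx\rho^{-1/r}\) times. The correct candidate then lowers (2) by about \(n\rho^2D/L\), while the largest fluctuation over all candidates is about \((KD)^{1/2}\). Equating these gives \(\gamma_{\rm loc}\) for \(D=1\) and \(\gamma_{\rm pool}\) for \(D=L\).

Zhang, Li & Xia (2015) and Lin et al. (2022) develop estimators that share the link across \(u\), with asymptotic theory for a fixed link. Horowitz & Mammen (2007), Baraud & Birgé (2014) and Schmidt-Hieber (2020) obtain rates for composite regression functions without running-time guarantees. For (1) the minimax exponent of that theory is
\[
\gamma_0=\min\{r/(2r+1),\,s/(2s+1)\}.
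\]
We have \(\gamma_{\rm pool}>\gamma_0\) unless \(r=s=1\). The coefficients can therefore be recovered when the whole signal is smaller than the minimax error for \(f\). As \(s\to\infty\), both thresholds tend to the classical detection exponent \(2r/(4r+1)\) (Ingster & Suslina, 2003). Wu & Maggioni (2024) give a fast estimator for a related model with a curved index, under a monotonicity condition.

Computational barriers for single index models have been studied in growing dimension (Damian et al., 2024). Nonparametric examples include isotonic regression with unknown permutations (Pananjady & Samworth, 2022) and graphon estimation (Luo & Gao, 2024). The gap found here resembles the one for sparse principal components (Berthet & Rigollet, 2013), but it occurs with two covariates and one effect modifier, all observed.

## 2 Consistency of the Coefficient Estimator

Let \(\mathcal H^s(A)\) be the set of functions whose derivatives of order less than \(s\) are bounded by \(A\), the highest of them being Hölder continuous with exponent \(s-\lceil s\rceil+1\) and constant \(A\). We fix \(A\ge1\) and work under four conditions.

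**C1:** \(g\in\mathcal H^r(A)\) on \([-1,1]\), with \(r\ge1\).

**C2:** Each coordinate of \(\alpha\) is in \(\mathcal H^s(A)\) on \([0,1]\), with \(s\ge1\).

Kuruwita et al. (2011) assume three derivatives of both functions. Here Lipschitz continuity is allowed.

**C3:** The density of \((U,X)\) relative to the uniform distribution on \([0,1]\times\mathbb B\) lies between \(1/A\) and \(A\).

**C4:** \(E(e^{t\epsilon}\mid U,X)\le e^{At^2/2}\) for all real \(t\).

The design density is unknown and need not be continuous, and the errors may be heteroscedastic.

Let \(\mathcal P\) be the set of laws satisfying (1) and C1–C4, and let \(\mathcal P_n(\gamma)\) be the subset on which \(\rho\ge n^{-\gamma}\). The letters \(c,C\) denote positive constants that depend neither on \(n\) nor on the law. Throughout, \(n\) is sufficiently large.

Let \(\psi_l\) \((l\ge0)\) be the orthonormal polynomials of \(\mu\). Write \(g=\sum g_l\psi_l\), so that \(\rho^2=\sum_{l\ge1}g_l^2\), and put
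\[
G^2=G(g)^2=\sum_l l^2g_l^2,\qquad \omega^2(\delta)=\sum_l g_l^2\min(1,l^2\delta^2).
\]
The function \(\omega\) is nondecreasing, \(\omega(t\delta)\le t\omega(\delta)\) for \(t\ge1\), and
\[
\rho\min(1,\delta)\le\omega(\delta)\le G\delta. \tag{3}
\]
Part (ii) of the first lemma shows that the population criterion has a well separated minimum, with constants that do not depend on the link.

**Lemma 1** Under C1 the following hold.

(i) \(G\le A\), \(\ \sum_{l>m}l^2g_l^2\le Cm^{2-2r}\) for \(m\ge1\), and \(G\le C\rho^{1-1/r}\).

(ii) For \(a,a'\) in a fixed bounded set, \(\theta=b(a)\) and \(\theta'=b(a')\),
\[
c\,\omega(|a-a'|)\le\inf_\phi\|g(\theta^Tx)-\phi(\theta'^Tx)\|_\nu\le\|g(\theta^Tx)-g(\theta'^Tx)\|_\nu\le C\omega(|a-a'|).
\]

(iii) Let \(\phi\) be a polynomial of degree at most \(m\), let \(\theta,v\) be orthonormal, and put \(F(\vartheta)=\phi\{(\theta\cos\vartheta+v\sin\vartheta)^Tx\}\). Then \(\|F'(\vartheta)\|_\nu\le G(\phi)\) and \(\|F''(\vartheta)\|_\nu\le mG(\phi)\).

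**PROOF :** The density of \(\mu\) is proportional to \((1-t^2)^{(p-1)/2}\), so the \(\psi_l\) are Gegenbauer polynomials of index \(p/2\). Their differential equation gives
\[
\int(1-t^2)g'(t)^2\,d\mu=\sum_l l(l+p)g_l^2. \tag{4}
\]
Hence \(G\le A\), which is also the tail bound for \(r=1\). For \(r>1\), Jackson's theorem gives \(\sum_{l>m}g_l^2\le Cm^{-2r}\), and we sum over dyadic blocks. The last part of (i) follows from \(G^2\le m^2\rho^2+Cm^{2-2r}\) with \(m=\lceil(A/\rho)^{1/r}\rceil\).

The measure \(\nu\) is the law of the first \(p\) coordinates of a uniform point on the unit sphere of \(\mathbb R^{p+2}\). The Funk–Hecke formula therefore gives
\[
\int\psi_l(\theta^Tx)\psi_{l'}(\theta'^Tx)\,d\nu=1\{l=l'\}P_l(\cos\vartheta),\qquad P_l=\psi_l/\psi_l(1),
\]
where \(\vartheta\) is the angle between \(\theta\) and \(\theta'\). The squares of the two middle quantities in (ii) are thus
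\[
\sum g_l^2\{1-P_l^2(\cos\vartheta)\}\quad\text{and}\quad2\sum g_l^2\{1-P_l(\cos\vartheta)\}.
\]
By the cosine expansion of Gegenbauer polynomials (Szegő, 1975, §4.9),
\[
P_l(\cos\vartheta)=Ee^{i(l-2V_l)\vartheta},\qquad P(V_l=j)\propto\frac{(p/2)_j\,(p/2)_{l-j}}{j!\,(l-j)!}\quad(0\le j\le l), \tag{5}
\]
where \((x)_j\) is the rising factorial. In particular \(1-P_l(\cos\vartheta)\le\min(2,l^2\vartheta^2/2)\).

All the probabilities in (5) are positive. By Stirling's formula they are at least \(c/l\) for \(l/4\le j\le3l/4\). If \(V_l'\) is an independent copy of \(V_l\), it follows that \(P(V_l-V'_l=j)\ge c/l\) for \(1\le j\le l_0=\lceil l/8\rceil\). Therefore
\[
1-P_l^2(\cos\vartheta)=2E\sin^2\{(V_l-V_l')\vartheta\}\ge\frac cl\sum_{j=1}^{l_0}\sin^2(j\vartheta)\ge c\min(1,l^2\sin^2\vartheta).
\]
For the last step we may assume \(\vartheta\le\pi/2\). If \(l_0\vartheta\le\pi/2\), use \(\sin(j\vartheta)\ge2j\vartheta/\pi\). Otherwise the sum is at least \((2l_0+1-1/\sin\vartheta)/4\ge l_0/4\). On bounded sets both \(\vartheta\) and \(\sin\vartheta\) are comparable to \(|a-a'|\), so (ii) follows.

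Finally, \(\langle F(\vartheta),F(\vartheta')\rangle_\nu=\sum\phi_l^2P_l\{\cos(\vartheta-\vartheta')\}\). Differentiating \(j\) times in each argument and using (5) gives \(\|F^{(j)}\|_\nu^2\le\sum l^{2j}\phi_l^2\). This proves (iii). □

The fitted link has up to \(\pi K\) parameters, but only \(K^{1/2}\) enters the stochastic error of the criterion.

**Lemma 2** Assume C1–C4, \(K\to\infty\) and \(K^2(\log n)^2/n\to0\), and put
\[
R_n=\frac{G^2}{K^2}+\frac{K^{1/2+1/s}(\log n)^2}{nD^{1/2}}.
\]
With probability at least \(1-1/n\), every window \(I\) satisfies
\[
\frac1{|I|}\int_I\omega^2\{|\hat\alpha(u)-\alpha(u)|\}\,du\le CR_n. \tag{6}
\]
If \(D=1\), then on the same event \(\omega^2(\|\hat\alpha-\alpha\|_\infty)\le CR_n\).

**PROOF :** Put \(H=D(\log n)^2\). There are \(e^{o(H)}\) combinations of a window, a candidate and a bin. Each bound below fails with probability at most \(Ce^{-cH}\), so all hold together with probability at least \(1-1/n\).

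Fix \(I\) and \(a\). For a bin \(B\), let \(\pi_B=P\{U_i\in I,\ t_i(a)\in B\}\), and let \(N_B\) be the corresponding count. By C3, \(n\pi_B\ge n|I|\pi_0/A\ge H/A\). Chernoff's inequality gives \(N_B\ge n\pi_B/2\ge2\).

Let \(Y\), \(f\) and \(\epsilon\) denote the vectors of values in the window. Then \(Q(a)=Y^T(\mathrm{Id}-W)Y\), where \(W_{ij}=1/(N_B-1)\) if \(i\ne j\) share a bin \(B\), and \(W_{ij}=0\) otherwise. On each bin, \(\mathrm{Id}-W\) is \(N_B/(N_B-1)\) times the centring projection. Hence
\[
Q(a)-|\epsilon|^2=S(a)+T(a),
\]
where
\[
S(a)=\sum_B\frac{N_B}{N_B-1}\sum_{i\in B}(f_i-\bar f_B)^2,\qquad T(a)=2\epsilon^T(\mathrm{Id}-W)f-\epsilon^TW\epsilon.
\]

**Analysis of \(T\)**

Condition on the design. The linear term is sub-Gaussian with variance proxy at most \(CS(a)\). The matrix \(W\) has zero diagonal, operator norm at most one and squared Frobenius norm at most \(CK\). The Hanson–Wright inequality (Rudelson & Vershynin, 2013) thus gives
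\[
|T(a)|\le C\{HS(a)\}^{1/2}+C\{(KH)^{1/2}+H\}\le S(a)/2+C\{(KH)^{1/2}+H\}.
\]
Since \(\hat\alpha\) minimizes \(Q\), every candidate \(a^*\) satisfies
\[
S(\hat\alpha)\le3S(a^*)+C\{(KH)^{1/2}+H\}. \tag{7}
\]

**Lower bound for \(S\)**

Condition only on the window and bin memberships, and form \(\lfloor N_B/2\rfloor\) disjoint pairs in each bin. Then \(S(a)\ge\sum_{\rm pairs}(f_i-f_j)^2/2\). The summands are independent, nonnegative and bounded. Those from \(B\) have mean \(v_B\), the conditional variance of \(f\) in that bin. Their total mean is therefore at least \(n\sum_B\pi_Bv_B/6\).

Now \(\sum_B\pi_Bv_B=E[1\{U_i\in I\}\{f_i-\phi(t_i(a))\}^2]\) for a step function \(\phi\). Bernstein's inequality, C3 and Lemma 1(ii) yield
\[
S(a)\ge cn\int_I\omega^2\{|a(u)-\alpha(u)|\}\,du-CH. \tag{8}
\]

**Upper bound for \(S\)**

Rounding the Taylor coefficients of \(\alpha\) towards zero gives a candidate \(a^*\) with \(\sup_I|a^*-\alpha|\le C_1/K\). Let \(\bar g\) be the step function equal to the \(\mu\)-average of \(g\) on each bin. Since \(K\pi_0\to0\), the bins next to \(\varphi=\pi/2\) have width at most \(2/K\). Every other bin has width \(1/K\) or mass \(\pi_0\).

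As \(g\) is Lipschitz, the bins of mass \(\pi_0\) together contribute at most \(C\pi_0\) to \(\|g-\bar g\|_\mu^2\). On any remaining bin, the density of \(\varphi\) is proportional to \(\sin^p\varphi\) and is monotone. Compare \(g\) with its value at the endpoint of larger density. The Cauchy–Schwarz inequality gives
\[
\int_B(g-\bar g)^2d\mu\le\frac4{K^2}\int_B(1-t^2)g'(t)^2d\mu .
\]
By (4), \(\|g-\bar g\|_\mu^2\le C(G^2/K^2+\pi_0)\). Using Lemma 1(ii), (3), Bernstein's inequality and \(n|I|\pi_0\le2H\), we obtain
\[
S(a^*)\le2\sum_{i:\,U_i\in I}[f_i-\bar g\{t_i(a^*)\}]^2\le Cn|I|G^2/K^2+CH. \tag{9}
\]
Since \(|I|\ge D/L\) and \(D\le K\), (7)–(9) imply (6).

**Uniform bound**

Let \(D=1\) and \(\delta=\sup_I|\hat\alpha-\alpha|\). If \(\delta\le8C_1/K\), the claim follows from (3). Otherwise the polynomial \(\hat\alpha-a^*\) has supremum norm at least \(7\delta/8\). By Markov's inequality for polynomials, it is at least \(7\delta/16\) in length on an interval of size \(c|I|\). On that interval \(|\hat\alpha-\alpha|\ge\delta/4\), so (6) gives \(\omega^2(\delta)\le CR_n\). □

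We call \(\hat\beta\) *consistent on* \(\mathcal P_n(\gamma)\) if, for every \(\eta>0\),
\[
\sup_{P\in\mathcal P_n(\gamma)}P(\|\hat\beta-\beta\|_\infty>\eta)\to0 .
\]

**THEOREM 1** Assume C1–C4.

(a) With \(D=1\) and \(K=\lceil n^{\gamma_{\rm loc}/r}\rceil\), the estimator \(\hat\beta\) is computable in polynomial time and is consistent on \(\mathcal P_n(\gamma)\) for every \(\gamma<\gamma_{\rm loc}\).

(b) Let \(\gamma_{\rm loc}\le\gamma<\gamma_{\rm pool}\) and \(\zeta>2(\gamma/\gamma_{\rm loc}-1)\). For suitable \(K\) and \(D\), \(\hat\beta\) is computable in time \(O\{\exp(n^\zeta)\}\) and is consistent on \(\mathcal P_n(\gamma)\).

**PROOF :** For a number \(\gamma'\), put
\[
\zeta'=2(\gamma'/\gamma_{\rm loc}-1),\qquad K=\lceil n^{\gamma'/r}\rceil,\qquad D=\lceil n^{\zeta'}\rceil .
\]
In (a) take \(\gamma'=\gamma_{\rm loc}\). In (b) take \(\gamma'\in(\gamma,\gamma_{\rm pool})\) with \(\zeta'<\zeta\). The inequality \(\gamma'\le\gamma_{\rm pool}\) is equivalent to \(\zeta'\le\gamma'/(rs)\), so \(D\le L\). The running time is \(n^{O(D)}\).

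Lemma 2 applies because \(\gamma'/r<1/2\). Our choices give \(K^{1/2+1/s}/(nD^{1/2})\le Cn^{-2\gamma'}\). By (3) and Lemma 1(i), with probability at least \(1-1/n\) every window satisfies
\[
\frac1{|I|}\int_I\min(1,|\hat\alpha-\alpha|^2)\,du\le\frac{CR_n}{\rho^2}\le C\{n^{-2(\gamma'-\gamma)/r}+n^{-2(\gamma'-\gamma)}(\log n)^2\}\to0 .
\]
Between points \(u,v\) of a window, \(\hat\alpha-\alpha\) changes by at most \(C(|u-v|+1/L)\). If its length exceeded a fixed \(\eta\in(0,1)\) somewhere, it would exceed \(\eta/2\) on a fraction \(c\eta\) of that window. This contradicts the last display for large \(n\). Since \(b\) is Lipschitz, the theorem follows. □

## 3 Limits of Consistent Estimation

The computational bounds rest on the following testing problem. A hypergraph has \(NM\) vertices, divided into \(N\) known parts of size \(M\). Under the null hypothesis, each set of \(\ell\) vertices is an edge independently with probability \(1/2\). Under the alternative, one vertex is also chosen uniformly from each part, and all edges among the chosen vertices are added.

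**H:** For fixed \(\ell\ge3\) and \(\eta>0\), and any sequence with \(N\to\infty\) and \(N^{1+\eta}\le M\le N^2\), no randomized polynomial-time test has both error probabilities tending to zero.

This follows from the partite hypergraph planted clique conjecture of Brennan & Bresler (2020, Conjecture 2.3). It is unproved, and we use it only in Theorems 2(b) and 3(b).

All the lower bounds use the uniform design and standard normal errors. Write \(P_0\) for the law of this kind with \(g=0\).

**Construction of the coefficients and links**

Assume \(s>1\) until the proof of Theorem 2. Put
\[
\sigma_{\rm loc}=\frac r{\gamma_{\rm loc}}=2r+\frac12+\frac1s,\qquad\sigma_{\rm pool}=\frac r{\gamma_{\rm pool}}=2r+\frac12+\frac1{2s}.
\]
Both exceed \(2+1/s\). Given \(\gamma>\gamma_{\rm loc}\), fix \(\sigma\) and \(\kappa\) with
\[
\max(r/\gamma,\,2+1/s)<\sigma<\sigma_{\rm loc},\qquad1/s<\kappa<1 .
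\]
Let \(q\) be a large fixed integer, with \(1+1/q<\kappa s\). Constants may now depend on \(\sigma,\kappa\) and \(q\). Define
\[
M=\lceil k^{1+1/q}\rceil,\qquad m=(kM)^q,\qquad h=m^{-1/s},\qquad J=\lceil3q/(1-\kappa)\rceil,
\]
where \(k\) is the least integer for which \(m^\sigma\ge n\). Then \(m^\sigma\sim n\) and \(k^{2q}\le m\le k^{3q}\). A power of \(k\) whose exponent is free of \(q\) is thus an arbitrarily small power of \(m\) once \(q\) is large.

We grow a tree of intervals from the root \([0,1]\). An interval \(I\) with \(|I|>h\) is split into two *margins* of length \(k^{\kappa-1}|I|\), one at each end, and \(k\) equal *core* intervals between them. An interval with \(|I|\le h\) is a leaf. A child of \(I\) has length between \(|I|/(2k)\) and \(k^{\kappa-1}|I|\). The tree therefore has depth at most \(J\) and at most \(2k/h\) leaves.

Give each core interval \(I=[x,y]\) a label \(c_I\in\{1,\dots,M\}\), and put \(\chi_I(u)=\{(u-x)(y-u)/(y-x)\}_+^s\). For \(a_0\in\{0,1/2\}\), let the first coordinate of \(\alpha(u)\) be
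\[
a_0+c_0\sum_{I\ \rm core}\frac{c_I}M\chi_I(u), \tag{10}
\]
and let the other coordinates be zero. The \(\chi_I\) have uniformly bounded Hölder norms of order \(s\), and their supports at a given depth do not overlap. For a small constant \(c_0>0\), (10) thus lies in \(\mathcal H^s(1)\) for all labels. It tends uniformly to \(a_0\).

For a unit vector \(w\in\mathbb R^m\), define
\[
g_w(t)=\frac{m^{-r}}{\log m}\sum_{j=1}^mw_j\cos\{2\pi(m+j)t\}.
\]
The density of \(\mu\) is bounded below on \([-1/2,1/2]\), so \(\rho(g_w)\ge cm^{-r}/\log m\ge n^{-\gamma}\).

Suppose the coordinates of \(w\) are given independent random signs. The Salem–Zygmund inequality gives \(\|g_w\|_\infty\le Cm^{-r}(\log m)^{-1/2}\) with probability \(1-o(1)\), uniformly in their magnitudes. Bernstein's inequality for trigonometric polynomials then gives \(g_w\in\mathcal H^r(1)\). The resulting law is therefore in \(\mathcal P_n(\gamma)\) with probability \(1-o(1)\).

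A *pattern* \(c\) for a leaf \(I\) is a choice of labels for the core intervals containing \(I\). It determines \(\beta\) on \(I\), and we write \(\beta_c\) for this function. Let \(\Phi\) be the matrix with rows \(i=1,\dots,n\), columns \((I,c,j)\) and entries
\[
\Phi_{i,(I,c,j)}=1\{U_i\in I\}\cos\{2\pi(m+j)\beta_c(U_i)^TX_i\}.
\]
The margins keep different patterns apart, which controls the operator norm of \(\Phi\).

**Lemma 3** Let \(\tau=(nhM^2\log n)^{-1/2}\). Then \(P(\|\tau\Phi\|\le1/2)\to1\).

**PROOF :** Fix \(u\) in a leaf, and let \(I_1\supset\dots\supset I_d\) be the core intervals containing that leaf. The parent of \(I_{i+1}\) is contained in \(I_i\), and its margins have length at least \(k^\kappa|I_{i+1}|\). Hence
\[
\chi_{I_i}(u)\ge(k^\kappa|I_{i+1}|/2)^s,\qquad\sum_{i'>i}\chi_{I_{i'}}(u)\le2|I_{i+1}|^s .
\]
Suppose two patterns first differ at \(I_i\), where \(i\le d-2\). Then \(I_{i+1}\) is not a leaf, so their values of (10) differ by at least
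\[
c_0|I_{i+1}|^s(2^{-s}k^{\kappa s}/M-2)>h^s=1/m .
\]
An interval of length \(1/m\) therefore contains the values of at most \(M^2\) patterns. In particular, a leaf has at most \(mM^2\) patterns, and each row of \(\Phi\) has squared length at most \(m^2M^2\).

It also follows that a ball of radius one in \(\mathbb R^p\) contains at most \(CM^2\) of the frequencies \(y=2\pi(m+j)\beta_c(u)\), counted with multiplicity. Bounding \(\nu\) by a multiple of the standard normal law gives, for real \(z_y\),
\[
\int\Big|\sum_yz_ye^{iy^Tx}\Big|^2d\nu\le C\sum_{y,y'}z_yz_{y'}e^{-|y-y'|^2/2}\le CM^2\sum_yz_y^2 .
\]
Take real parts and integrate over \(u\) in each leaf. The second moment matrix of a row of \(\Phi\) then has norm at most \(ChM^2\).

The rows are independent and the number of columns is polynomial in \(n\). By the matrix Chernoff inequality (Tropp, 2012), \(\|\Phi\|^2\le CM^2(nh+m^2\log n)\) with probability tending to one. Since \(\sigma>2+1/s\), we have \(m^2\log n=o(nh)\), and the lemma follows. □

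**From a Gaussian array to a regression sample**

Put \(\lambda=m^{-r}/(\tau\log m)\), so that
\[
\lambda^2\le M^2m^{1/2-(\sigma_{\rm loc}-\sigma)}. \tag{11}
\]
For given labels and \(w\), consider the array
\[
Z_{I,c,j}=\lambda w_j\,1\{c\text{ agrees with the labels}\}+\xi_{I,c,j}, \tag{12}
\]
where the \(\xi_{I,c,j}\) are independent standard normal variables. We call \(Z=\xi\) the null array.

Given \(Z\) and \(a_0\), draw a uniform design and an independent \(\xi'\sim N(0,\mathrm{Id}_n)\). If \(\|\tau\Phi\|\le1/2\), set
\[
Y=\tau\Phi Z+(\mathrm{Id}-\tau^2\Phi\Phi^T)^{1/2}\xi'. \tag{13}
\]
Otherwise set \(Y=\xi'\). This map takes polynomial time and uses neither the labels nor \(w\).

It turns the null array into an exact sample from \(P_0\), whatever the value of \(a_0\). Now suppose (12) holds, and condition on a design with \(\|\tau\Phi\|\le1/2\). Then \(Y\) is normal with identity covariance, and \(Y_i\) has mean \(g_w\{\beta(U_i)^TX_i\}\). By Lemma 3, the output is within \(o(1)\) in total variation of a sample from (1).

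The next lemma uses a prior under which two independent coefficient curves rarely coincide. The use of exponential tails for such overlaps comes from Benjamini, Pemantle & Peres (1998) and, in detection problems, Arias-Castro et al. (2008).

**Lemma 4** Let the labels be independent and uniform. Independently, let \(w\) be uniform on the vectors in \(\{\pm m^{-1/2}\}^m\) with \(g_w\in\mathcal H^r(1)\). Let \(\mathcal L\) be the likelihood ratio of the resulting mixture (12) to the null array, and let \(\mathcal L_\zeta\) be its projection onto polynomials of degree at most \(n^\zeta\). For large enough \(q\), the following limits hold in \(L_2\) of the null law.

(i) If \(\sigma<\sigma_{\rm pool}\), then \(\mathcal L\to1\).

(ii) If \(\zeta<2(\sigma_{\rm loc}/\sigma-1)\), then \(\mathcal L_\zeta\to1\).

**PROOF :** Take two independent draws from the prior, and let \(O\) be the number of leaves on which their patterns agree. For each node, define the analogous count over its subtree, using only labels strictly below that node. The count is one at a leaf. At any other node it is
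\[
O_-+O_++\sum_{i=1}^kB_iO_i,
\]
where \(O_\pm\) and \(O_i\) are the counts of the children, the \(B_i\) are Bernoulli\((1/M)\), and all these variables are independent.

Suppose the children's log moment generating functions at \(4^{-J}\) are at most \(x\le1\). The parent's is then at most \(2x+(k/M)(e^x-1)\le4x\). By induction \(E\exp(4^{-J}O)\le e\), and so
\[
EO^d\le e\,d!\,4^{Jd}. \tag{14}
\]

The inner product of the two mean arrays is \(\lambda^2O\,w^Tw'\). By Proposition 2.5 and Theorem 2.6 of Kunisky, Wein & Bandeira (2019),
\[
\|\mathcal L-1\|^2=\sum_{i\ge1}E(\lambda^2O\,w^Tw')^i/i!,
\]
and \(\|\mathcal L_\zeta-1\|^2\) is the same sum restricted to \(i\le n^\zeta\).

The odd terms vanish because \(w\) and \(-w\) have the same law. At least half of all sign vectors are in the support of \(w\), so \(E(w^Tw')^{2d}\le4(2d)!/\{d!\,(2m)^d\}\). With \(\Lambda=\lambda^4/m\), the term \(i=2d\) is therefore at most \(4(\Lambda/2)^dEO^{2d}/d!\).

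For (i), use \(O^{2d}\le(2k/h)^dO^d\) and (14). The term is at most \(4e(4^J\Lambda k/h)^d\). By (11),
\[
\Lambda k/h\le kM^4m^{-2(\sigma_{\rm pool}-\sigma)}\to0
\]
if \(q\) is large.

For (ii), apply (14) with \(2d\) in place of \(d\). The term is at most \(4e(16^J\Lambda d)^d\). By (11),
\[
\Lambda n^\zeta\le M^4m^{\sigma\zeta-2(\sigma_{\rm loc}-\sigma)}\to0
\]
if \(q\) is large. In both cases the series tends to zero. □

For the reduction, each level of the tree reads its labels from a separate group of vertices. The conversion of edges to normal variables in the first step follows Ma & Wu (2015).

**Lemma 5** Let \(q\) be large, \(\ell=J+q\), \(N=(3J+q)k\) and \(R=\lceil\log n\rceil\). There is a randomized polynomial-time map from the hypergraph to \(R\) arrays with the following properties, up to \(o(1)\) in total variation. Under the null hypothesis they are independent null arrays. Under the alternative each follows (12), for some random labels and a unit vector \(w\) with independent random signs.

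**PROOF :** Arrange the parts into \(J\) groups of \(3k\) parts and \(q\) groups of \(k\) parts. Keep only the potential edges having one vertex in each group.

Put \(\lambda_0=1/\log k\). Let \(\varphi_0\) and \(\varphi_1\) be the densities of \(N(0,1)\) and \(N(\lambda_0,1)\) conditioned on \(|z|\le(\log k)/2\). Then \(\varphi_1\le2\varphi_0\). Replace each present edge by a draw from \(\varphi_1\), and each absent edge by a draw from \(2\varphi_0-\varphi_1\). A fair coin becomes a draw from \(\varphi_0\). The conditioning costs at most \(\exp\{-c(\log k)^2\}\) per entry in total variation, and there are polynomially many entries.

Up to \(o(1)\), we now have a tensor of independent normal variables with variance one. Its mean is zero under the null hypothesis. Under the alternative, given the chosen vertices, its mean is \(\lambda_0v_1\otimes\dots\otimes v_\ell\), where \(v_i\) indicates the chosen vertices of group \(i\).

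In each of the first \(J\) modes, keep the coordinates of the first \(k\) parts, indexed by \((x,y)\in\{1,\dots,k\}\times\{1,\dots,M\}\). Replace the coordinates of the next \(k\) parts by their sum divided by \((kM)^{1/2}\), and call this coordinate \(-\). Treat the last \(k\) parts in the same way, and call the result \(+\). These maps have orthonormal rows, so the noise remains independent and standard normal. The new \(v_i\) equals \((k/M)^{1/2}\) at \(\pm\).

Merge the last \(q\) modes into one index \(j\in\{1,\dots,m\}\), and multiply each slice \(j\) by an independent random sign. The corresponding factor of the mean becomes \(k^{q/2}w\), with \(w\) a unit vector as required.

Label a core interval at depth \(i\), in position \(x\) among its core siblings, by the chosen vertex of part \(x\) in group \(i\). To a pair \((I,c)\) assign an index in the first \(J\) modes by following the path from the root to \(I\):

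- Its \(i\)th component is \((x,y)\) if step \(i\) enters the core child in position \(x\) and \(c\) gives that child the label \(y\).
- It is \(-\) or \(+\) if step \(i\) enters the left or right margin.
- It is \(-\) if the path has already ended.

Distinct pairs receive distinct indices, because no path to a leaf extends another. The selected entries therefore have independent noise. Their means have the form in (12), with \(\lambda\) replaced by a known number \(\lambda_I\), where
\[
\lambda_I^2\ge\lambda_0^2(k/M)^Jk^q=\lambda_0^2(k/M)^{J+q/2}m^{1/2}\ge k^{-2-3/(1-\kappa)}m^{1/2}.
\]
The exponent of \(k\) is free of \(q\). By (11), \(\lambda_I^2\ge R\lambda^2\) if \(q\) is large.

Multiply the entries for \(I\) by \(R^{1/2}\lambda/\lambda_I\), and add independent noise to restore unit variance. Finally, append \(R-1\) independent null arrays and apply an orthogonal \(R\times R\) matrix whose first column is constant and positive. This gives the required arrays. □

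**THEOREM 2** Let \(r,s\ge1\) and \(p\ge2\), and fix \(u_0\in[0,1]\). The following hold even if the design is known to be uniform and the errors standard normal.

(a) If \(\gamma>\gamma_{\rm pool}\), no estimator of \(\beta(u_0)\) is consistent uniformly over \(\mathcal P_n(\gamma)\).

(b) If \(\gamma>\gamma_{\rm loc}\) and H holds, no polynomial-time estimator of \(\beta(u_0)\) is consistent uniformly over \(\mathcal P_n(\gamma)\).

(c) Let \(\gamma_{\rm loc}<\gamma\le\gamma_{\rm pool}\) and \(\zeta<2(\gamma/\gamma_{\rm loc}-1)\). There is a prior on \(\mathcal P_n(\gamma)\) such that, for all designs in a set of probability tending to one, every polynomial \(\Psi\) of degree at most \(n^\zeta\) in the responses satisfies
\[
|E_1\Psi-E_0\Psi|\le o(1)\{\mathrm{var}_0(\Psi)\}^{1/2}.
\]
The subscripts refer to the prior mixture and to \(P_0\). Moments are conditional on the design, and the \(o(1)\) is uniform.

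**PROOF :** We may assume \(s>1\). Indeed \(\mathcal H^{s'}(A)\subset\mathcal H^1(A)\) for \(s'>1\), and the hypotheses for \(s=1\) remain true for \(s'\) close to one. A consistent estimator of \(\beta(u_0)\) identifies \(a_0\) in (10) with probability tending to one.

For (a), take \(\sigma<\sigma_{\rm pool}\). By Lemma 4(i) and (13), the mixtures for \(a_0=0\) and \(a_0=1/2\) are both within \(o(1)\) in total variation of a sample from \(P_0\). Hence \(a_0\) cannot be identified.

For (b), apply Lemma 5 with \(n=\lfloor m^\sigma\rfloor\). Convert each array by (13), choosing its \(a_0\) by an independent fair coin, and use the estimator to guess each coin. Reject the null hypothesis if more than three quarters of the guesses are correct.

Under the null hypothesis the samples are independent of the coins, so the rejection probability tends to zero. Under the alternative the expected fraction of wrong guesses tends to zero, so the rejection probability tends to one. Since \(N^{1+1/(2q)}\le M\le N^2\) for large \(k\), this contradicts H.

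For (c), take \(\sigma\) so close to \(r/\gamma\) that Lemma 4(ii) applies, and fix a design with \(\|\tau\Phi\|\le1/2\). By (13), \(E\{\Psi(Y)\mid Z\}\) is a polynomial in \(Z\) of degree at most \(n^\zeta\). It has the same two means as \(\Psi\) and no larger null variance. The Cauchy–Schwarz inequality gives the claim with the factor \(\|\mathcal L_\zeta-1\|\). □

Parts (a) and (c) use no conjecture. The degree exponent in (c) matches the running-time exponent in Theorem 1(b).

## 4 Convergence Rate of the Regression Function Estimator

Let \(\|\cdot\|\) be the \(L_2\) norm under the uniform design. By C3 it is equivalent to the norm under the true design.

Without a restriction on computation, the minimax rate for \(f\) is \(n^{-\gamma_0}\), by standard entropy arguments (Yang & Barron, 1999). The class has supremum-norm entropy \(O(\eta^{-1/r}+\eta^{-1/s})\). The submodel \(\alpha=0\) gives the lower bound \(n^{-r/(2r+1)}\). In the submodel \(g(t)=t\), distances between regression functions are comparable to \(L_2\) distances between the functions \(\alpha\), which gives \(n^{-s/(2s+1)}\).

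To attain \(\gamma_*\) in polynomial time, we follow the local estimator with one linearized fit to all windows together. Put
\[
\varepsilon_n=n^{-\gamma_*}\log n,\qquad m=\lceil\varepsilon_n^{-1/r}\rceil,
\]
and split the sample into four nearly equal parts. A *fit* on a linear space means least squares followed by truncation at \(\pm A\). Carry out Steps 1–3 for each integer \(j\ge0\) with \(2^jm\le n^{\gamma_*}\).

*Step 1.* From the first part, compute \(\hat\beta\) with \(D=1\) and \(K=2^jm\). Put \(\hat t=\hat\beta(u)^Tx\) and \(\Pi(u)=\mathrm{Id}-\hat\beta(u)\hat\beta(u)^T\).

*Step 2.* From the second part, fit a polynomial of degree at most \(m\) in \(\hat t\). Let \(\tilde g\) be the \(L_2(\mu)\) projection of the truncated fit onto polynomials of degree at most \(m\).

*Step 3.* From the third part, compute the fit \(\hat f_j\) on the space of functions
\[
\phi(\hat t)+\tilde g'(\hat t)\,d(u)^T\Pi(u)x. \tag{15}
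\]
Here \(\phi\) is a polynomial of degree at most \(m\), and \(d\) is an \(\mathbb R^p\)-valued piecewise polynomial of degree less than \(s\) on \(\lceil\varepsilon_n^{-1/s}\rceil\) equal intervals.

*Step 4.* From the fourth part, compute the fit \(\hat f\) on the span of the \(\hat f_j\).

**THEOREM 3** Assume C1–C4.

(a) The estimator \(\hat f\) is computable in polynomial time, and
\[
\sup_{\mathcal P}E\|\hat f-f\|^2\le Cn^{-2\gamma_*}(\log n)^2 .
\]

(b) If H holds and \(\gamma'>\gamma_*\), no polynomial-time estimator \(\tilde f\) satisfies \(\sup_{\mathcal P}E\|\tilde f-f\|^2=O(n^{-2\gamma'})\).

Consequently, under H, the best polynomial-time exponent is smaller than the minimax exponent exactly when \(2r-2<s<2\).

**PROOF :** We use Theorem 11.3 of Györfi et al. (2002). For a bounded regression function and bounded conditional variance, it bounds the squared risk of the fit on a fixed linear space \(\mathcal F\) by
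\[
C\Big\{\frac{\dim(\mathcal F)\log n}n+\inf_{F\in\mathcal F}\|F-f\|^2\Big\}. \tag{16}
\]
We apply this conditionally on the earlier parts of the sample. Since \(\gamma_*\le\gamma_0\), the first term is \(O(\varepsilon_n^2)\) in each of Steps 2–4. It therefore suffices to find one \(j\) for which the expected squared distance from \(f\) to the space (15) is \(O(\varepsilon_n^2)\).

Let \(j\ge0\) be the least integer with \(G\le4^jm\varepsilon_n\). Since \(m\varepsilon_n\le2\) and \(G\le A\), we have \(K\varepsilon_n\le C\). This \(j\) is thus among those tried, and Lemma 2 applies. Let \(g_{(m)}=\sum_{l\le m}g_l\psi_l\). By Lemma 1(i), \(\|g-g_{(m)}\|_\mu\le C\varepsilon_n\).

**Analysis of Step 1**

Since \(\gamma_*\le\gamma_{\rm loc}\), we have \(m^{1/2+1/s}(\log n)^2/n\le C\varepsilon_n^2\). Also \(G/K\le2^j\varepsilon_n\) and \(1/2+1/s\le2\). With \(\delta=\|\hat\alpha-\alpha\|_\infty\), Lemma 2 gives
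\[
\omega(\delta)\le C2^j\varepsilon_n. \tag{17}
\]
The exceptional event contributes \(O(1/n)\), because (15) contains zero, and we disregard it. By Lemma 1(ii),
\[
\|f-g_{(m)}(\hat t)\|\le C2^j\varepsilon_n. \tag{18}
\]
If \(j\le j_0\) for a constant \(j_0\), then (18) suffices, with \(d=0\) in (15).

Suppose instead that \(j>j_0\), with \(j_0\) large. Then \(G>4^{j-1}m\varepsilon_n\), while \(\sum_{l>m}l^2g_l^2\le C(m\varepsilon_n)^2\). Thus \(G(g_{(m)})\ge G/2\), and
\[
\omega(\delta)\ge(G/2)\min(\delta,1/m).
\]
With (17) this gives \(\min(\delta,1/m)\le C2^{-j}/m<1/m\). Hence \(\delta\le C/K\).

**Analysis of Steps 2 and 3**

Under the uniform design \(\hat t\) has law \(\mu\). Projection is a contraction, so (16) and (18) imply
\[
E\|\tilde g-g_{(m)}\|_\mu^2\le C4^j\varepsilon_n^2. \tag{19}
\]
For each \(u\), write \(\beta=\hat\beta\cos\vartheta+v\sin\vartheta\), with \(v\) a unit vector orthogonal to \(\hat\beta\). Then \(\vartheta\le C/K\) and \(\Pi\beta=v\sin\vartheta\). Taylor's formula in \(\vartheta\) and Lemma 1(iii) give
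\[
\|g_{(m)}(\beta^Tx)-g_{(m)}(\hat t)-g_{(m)}'(\hat t)\,\beta^T\Pi x\|\le CmG/K^2\le C\varepsilon_n .
\]
By C2 there is a \(d\) in (15) with \(\|d-\beta\|_\infty\le C\varepsilon_n\). By Lemma 1(iii), replacing \(\beta\) by \(d\) in the linear term costs at most \(CG\varepsilon_n\).

Moreover \(|\Pi d|\le C/K\), since \(K\varepsilon_n\le C\). Replacing \(g'_{(m)}\) by \(\tilde g'\) therefore costs at most
\[
(C/K)\,G(\tilde g-g_{(m)})\le C2^{-j}\|\tilde g-g_{(m)}\|_\mu .
\]
By (19), its mean square is \(O(\varepsilon_n^2)\). This proves the risk bound. The procedure consists of \(O(\log n)\) searches and linear regressions, each of polynomial size, so (a) follows.

**Lower bound**

If \(\gamma_*=\gamma_0\), then (b) follows from the minimax bound. Otherwise \(\gamma_*=\gamma_{\rm loc}\). Suppose that \(\tilde f\) exists, and choose \(\gamma\) with \(\gamma_{\rm loc}<\gamma<\min(\gamma',1/2)\). As before, we may assume \(s>1\).

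Use Lemma 5 and (13) to turn a hypergraph into one sample. Evaluate \(\tilde f\) at \(n\) new uniform design points, and reject the null hypothesis if its root mean square exceeds \(n^{-\gamma}/2\).

Under either hypothesis, Markov's inequality shows that the root mean square of \(\tilde f-f\) is \(o_p(n^{-\gamma})\). Under the null hypothesis \(f=0\). Under the alternative, with probability tending to one, \(|f|\le1\) and \(\|f\|\ge n^{-\gamma}\). Since \(n^{1-2\gamma}\to\infty\), Chebyshev's inequality then shows that the mean square of \(f\) exceeds \(n^{-2\gamma}/2\) with probability tending to one. Both error probabilities vanish, contradicting H.

Finally, \(\gamma_{\rm loc}<r/(2r+1)\) is equivalent to \(s<2\), and \(\gamma_{\rm loc}<s/(2s+1)\) is equivalent to \(s>2r-2\). This proves the last assertion. □

**Remark 1** Polynomial time refers to randomized algorithms that read polynomially many digits of the data. For an estimator of \(f\), it includes evaluation at a given point. We have described the procedures in exact arithmetic, but finite precision suffices. The reduction can be computed with exponentially small error, since the matrix under the square root in (13) has spectrum in \([3/4,1]\). Its outputs have bounded marginal densities, so the digits that are read change with negligible probability. The same is true of the bin memberships in (2), and (16) applies equally to rounded basis functions.
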